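# Honest Restoration of Local Regularity Beyond the Cut-off Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Beyond the cut-off scale, all wavelet coefficients of a signal are buried in the noise. Thresholding then erases the texture, while extrapolation may create a texture that the signal does not have. We determine how much can be restored by an *honest* denoiser: one whose output, whatever the signal, is with high probability no rougher than the signal in any symmetric norm, at any scale and in any time window. The noise is white, Gaussian and of known level, and competing denoisers have no prior knowledge of the signs and positions of the coefficients within a window.

We construct an honest denoiser which, for every signal, is as rough in each Ky Fan norm as any honest competitor, up to a factor 3 and a polylogarithmic change of noise level. For a locally monofractal signal with exponent $\alpha$ and $2^n$ samples, it restores the local Hölder exponent down to scale $n/(2\alpha+1/2)$, and all $\ell^p$ exponents, $p\ge1$, down to scale $n/(2\alpha+3/4)$. Both limits are optimal; the classical cut-off is $n/(2\alpha+1)$. For signals with a strictly concave scaling function, the optimal exponents at non-critical scales beyond the cut-off are those of an explicit finite line spectrum. For fractional Brownian motion we find the exact constants. They change at infinitely many scales, which accumulate at the classical cut-off.

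## 1 Recalls and notations

We write $\log$ for the base-2 logarithm and "a.s." for "almost surely". We fix a periodized orthonormal wavelet basis of $L^2([0,1])$. The wavelet $\psi$ has compact support, and its regularity and number of vanishing moments exceed all Hölder exponents considered. The coefficients of the signal $f$ are $\theta_{jk}=\langle f,\psi_{jk}\rangle$.

The local Hölder exponent $\alpha_f(x)$, $x\in(0,1)$, is the supremum of the $s$ such that $f$ is $C^s$ on some neighbourhood of $x$. If $s<\alpha_f(x)$, then
$$|\theta_{jk}|\le C2^{-j(s+1/2)}\quad\text{for $j$ large and $k2^{-j}$ close to $x$.}\tag{1}$$

**Blocks.** At resolution $n\ge2$ we consider the $2^n$ coefficients of the scales $j<n$, the mean included. Fix integers $\ell=\ell(n)<n$ with $\ell\to\infty$ and $\ell=o(n)$. A *window* is a dyadic interval of length $2^{-\ell}$. For $j\ge\ell$, a *block* is the set of the $m=2^{j-\ell}$ indices $(j,k)$ with $k2^{-j}$ in a given window. Each coarser index is a block by itself. The block of scale $j$ *above* $x$ is the one containing $(j,\lfloor2^jx\rfloor)$.

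When a block $b$ is fixed, $\theta=\theta_b\in\mathbb R^m$ is the vector of the coefficients of $f$ in $b$. The notation $j\sim tn$ means that $j=j(n)<n$ and $j/n\to t\in(0,1]$.

**Exponents.** For a block of scale $j\ge1$ and $1\le p\le\infty$, set
$$\alpha_p(\theta)=-\frac1j\log\big(m^{-1/p}\|\theta\|_p\big)-\frac12 .$$
Let $h(n)<n$ tend to infinity. We denote by $\alpha_f(x;h(n),n)$ the minimum of $\alpha_\infty$ over the blocks above $x$ of scales $h(n)\le j<n$. This is the local form of the Hölder exponent in a range of scales introduced in [1].

**Comparing roughness.** For $v\in\mathbb R^m$, the Ky Fan norm $\|v\|_{(k)}$ is the sum of the $k$ largest $|v_i|$. It is a concave, non-decreasing function of $k$, vanishing at $k=0$. We write $v\prec\theta$ if $\|v\|_{(k)}\le\|\theta\|_{(k)}$ for all $k$. This holds if and only if $\|v\|\le\|\theta\|$ for every norm invariant under permutations and sign changes [2].

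**Shuffling.** The *shuffled signal* is obtained by applying to each block of $f$ an independent, uniformly distributed signed permutation. This changes none of the above norms and exponents of blocks.

## 2 Statement of the problem

One observes
$$y_{jk}=\theta_{jk}+\sigma z_{jk},\qquad j<n,\qquad\sigma=2^{-n/2},$$
where the $z_{jk}$ are independent standard Gaussian variables. A denoiser is a possibly randomized map from these data to an array of $2^n$ coefficients.

Donoho [3] proved that soft thresholding with the universal threshold returns, with probability tending to one, a function at least as smooth as $f$; see [4] for frames. Echelard and Lévy Véhel [1] pointed out that thresholding returns a function that is far too smooth when $f$ is irregular. If $f$ has exponent $\alpha$, nothing survives beyond the *cut-off scale* $n/(2\alpha+1)$. Their remedy is to clip the noisy coefficients of the finer scales at a level extrapolated from an estimate of $\alpha$. This restores the exponent whenever the estimate is consistent. However, if the signal happens to become smooth just beyond the cut-off, the added texture is an artefact.

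One would like to keep the guarantee of [3] for all signals, and to preserve regularity as far as this guarantee allows.

**Definition 1.** A denoiser $\tilde f$ is *$\delta$-honest* if, for every $f$, with probability at least $1-\delta$, one has $\tilde\theta_b\prec\theta_b$ in every block $b$. A sequence of denoisers is *honest* if this holds with $\delta=\delta_n\to0$.

Universal soft thresholding is honest. An honest denoiser increases no wavelet Besov norm with $p\ge1$ on any union of windows. Thus any roughness seen in its output, at any scale and in any window, is present in the signal.

How rough can such an output be? The question needs one convention, because a denoiser designed for one particular signal could recognize it with a matched filter. All our negative results are therefore stated for the shuffled signal. Shuffling has no effect on a denoiser that commutes in law with signed permutations inside blocks, as thresholding and our scheme do. Nor does it affect random wavelet series [5] with independent symmetric coefficients, identically distributed at each scale. It does exclude the use of prior knowledge about positions, such as persistence across the scales of a cascade.

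Our results are the following.

- **All signals.** The attainable roughness is the value of a deterministic moment problem. One denoiser attains it, up to a factor 3 and a factor $32n^2$ in the noise level, and obeys the usual error bound of thresholding (Theorems 1 and 2).
- **Multifractal signals.** Beyond the cut-off, the exponents attained are at most those given by a closed formula in the values of the scaling function at even integers. At non-critical scales this formula is optimal for strictly concave scaling functions, and optimal in the worst case for all others (Theorem 3).
- **Monofractal signals.** The cut-off is $n/(2\alpha+1/2)$ for the Hölder exponent, and $n/(2\alpha+3/4)$ for the exponents with $p<\infty$ (Corollary 2). When the normalized coefficients have the limiting moments of a law with infinite support, we obtain exact constants between consecutive scales $n/(2\alpha+1-1/(2r))$ (Theorem 4).

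Individual coefficients beyond the cut-off are not recovered. As in [1], their positions are inherited from the noise. What is certified is how large they are collectively.

Several ingredients come from earlier work. Minimizing a roughness functional over a confidence region is the principle of [6, 7]; we do this for all Ky Fan norms and realize all the minima by one vector. The scale $n/(2\alpha+1/2)$ is that of minimax signal detection [8]. The scales $n/(2\alpha+1-1/(2r))$ are those at which Lepski, Nemirovski and Spokoiny [9] estimate the $L^{2r}$ norm. Hermite estimators and moment matching come from that line of work [9, 10, 11], and fitting one distribution to estimated moments is the idea of [12]. These works study two-sided estimation in the worst case over a class. There, the $L^1$ norm can be estimated only logarithmically better than the function itself. Our bounds are one-sided and hold signal by signal, and for monofractal signals they certify the $\ell^1$ exponent polynomially far beyond the cut-off.

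We also mention denoising under a constraint on the law of the output [13, 14], which relies on a prior that is known or can be estimated, and parametric estimation of the Hurst exponent under noise [15].

Section 3 bounds the roughness of every honest denoiser, and Section 4 constructs the scheme attaining the bound. Section 5 computes the exponents beyond the cut-off. Section 6 treats monofractal signals and localisable processes, and Section 7 gives the exact constants.

## 3 The roughness that can be certified

For $\theta\in\mathbb R^m$, put $M_r(\theta)=\sum_i\theta_i^{2r}$ for $r\ge1$, and $M_0(\theta)=m$.

**Definition 2.** Let $T>0$ and $J=\{i:|\theta_i|\le T\}$. A vector $\theta'$ is a *$T$-twin* of $\theta$ if $\theta'_i=\theta_i$ for $i\notin J$, $|\theta'_i|\le T$ for $i\in J$, and
$$|M_r(\theta')-M_r(\theta)|\le\sqrt{|J|}\,T^{2r}\quad\text{for all }r\ge1 .$$
The twins form a compact set containing $\theta$. We set
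$$\Psi_k(\theta,T)=\min\{\|\theta'\|_{(k)}:\ \theta'\text{ is a $T$-twin of }\theta\}.$$

**Theorem 1.** *Let $\tilde f$ be $\delta$-honest at a noise level $\sigma'>0$, and apply it to the shuffled signal observed at that level. For any set $\mathcal B$ of blocks and any integers $1\le k_b\le|b|$,*
$$\mathbb P\Big(\exists b\in\mathcal B:\ \|\tilde\theta_b\|_{(k_b)}>\Psi_{k_b}(\theta_b,\sigma'/n)\Big)\le\delta+5|\mathcal B|\,n^{-3/2}.$$

The reason is that twins cannot be told apart. The following lemma is proved in the appendix.

**Lemma 1.** *Let $0<\varepsilon\le1$ and let $\theta'$ be an $\varepsilon\sigma'$-twin of $\theta\in\mathbb R^m$. Shuffle each vector and add Gaussian white noise of level $\sigma'$. The two resulting laws are at total variation distance at most $3\varepsilon^2\sqrt{1+\ln m}$.*

*Proof of Theorem 1.* In each $b\in\mathcal B$, replace $\theta_b$ by a twin attaining $\Psi_{k_b}(\theta_b,\sigma'/n)$, and call the new signal $f'$. Honesty applies to every shuffle of $f'$. So the event of the theorem has probability at most $\delta$ when the data come from the shuffled $f'$.

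For both shuffled signals, the law of the data is a product over blocks. By Lemma 1, their distance is at most $3|\mathcal B|n^{-2}\sqrt{1+n}\le5|\mathcal B|n^{-3/2}$. ∎

## 4 A denoiser that attains the bound

Set $\tau=\sigma\sqrt{8n}$ and $T_n=32n\sigma$, so that $T_n^2=128n\tau^2$. Draw an independent standard Gaussian array $z'$ and put $y^\pm=y\pm\sigma z'$. The arrays $y^+$ and $y^-$ are independent observations of the signal with noise variance $2\sigma^2$; this splitting is standard [16]. Let $H_d$ be the monic Hermite polynomial of degree $d$ for the standard Gaussian law.

Each block is processed as follows.

1. Let $L=\{i:|y_i^+|>2\tau\}$. For $i\in L$, set $\hat\theta_i=\operatorname{sgn}(y_i^+)(|y_i^+|-\tau)$.
2. Let $S$ be the set of the other indices. For $1\le r\le n$, compute
$$\hat M_r=\sum_{i\in S}(2\sigma^2)^rH_{2r}\Big(\frac{y_i^-}{\sqrt2\,\sigma}\Big),$$
and define
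$$\mathcal C=\Big\{v\in[-3\tau,3\tau]^S:\ |M_r(v)-\hat M_r|\le\tfrac12\sqrt{|S|}\,T_n^{2r}\ \text{ for }1\le r\le n\Big\}.$$
3. For $0\le k\le|S|$, let $\Phi_k=\min_{v\in\mathcal C}\|v\|_{(k)}$, with $\Phi_k=0$ if $\mathcal C$ is empty. At the index $i\in S$ with the $k$-th largest $|y^+_i|$, set $\hat\theta_i=\operatorname{sgn}(y^+_i)(\Phi_k-\Phi_{k-1})$.

As a minimum of concave non-decreasing sequences, $(\Phi_k)$ is concave and non-decreasing. Its increments are therefore non-negative and non-increasing, and
$$\|\hat\theta_S\|_{(k)}=\Phi_k\quad\text{for all }k.\tag{2}$$
The vector $\hat\theta_S$ need not belong to $\mathcal C$: it is the greatest lower bound of $\mathcal C$ for $\prec$. We denote the output by $\hat f_n$. We do not study the computational cost of step 3.

**Theorem 2.** *For every $f$, with probability at least $1-2^{-n}$, the following hold in every block.*

1. $\hat\theta\prec\theta$.
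2. $\|\hat\theta-\theta\|_p^p\le2^p\sum_i\min(|\theta_i|,3\tau)^p$ *for $1\le p<\infty$.*
3. $\|\hat\theta\|_{(k)}\ge\frac13\Psi_k(\theta,T_n)$ *for all $k$. The factor $\frac13$ may be omitted if $\|\theta\|_\infty\le\tau$.*

Up to constants, item 2 is the usual bound for universal soft thresholding. For instance, it gives a squared $L^2$ error $O((n2^{-n})^{2\alpha/(2\alpha+1)})$ when $|\theta_{jk}|\le C2^{-j(\alpha+1/2)}$. By the Borel–Cantelli lemma, the three items hold a.s. for all large $n$.

We first check that $\mathcal C$ is a confidence region.

**Lemma 2.** *With probability at least $1-2^{-n}$, one has $|y_i^+-\theta_i|\le\tau$ for all indices, and $\theta_S\in\mathcal C$ in every block.*

*Proof.* The first inequality fails at a given index with probability at most $e^{-2n}$. Condition on a value of $y^+$ for which it always holds. Then $S$ is fixed and $|\theta_i|\le3\tau$ on $S$.

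For a standard Gaussian $Z$ and $s>0$,
$$s^dH_d(Z+u/s)=\sum_{i=0}^d\binom di u^{d-i}s^iH_i(Z).$$
This variable has mean $u^d$, and its second moment is
$$\sum_i\binom di^2i!\,u^{2(d-i)}s^{2i}\le(u^2+ds^2)^d .$$
Take $d=2r\le2n$ and $s^2=2\sigma^2$. It follows that $P=\hat M_r-M_r(\theta_S)$ is centred, with $\|P\|_{L^2}\le\sqrt{|S|}\,(10\tau^2)^r$.

A polynomial of degree $d$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{d/2}\|P\|_{L^2}$ for $q\ge2$ [17, Chapter 5]. With $q=2n$, Markov's inequality shows that, outside an event of probability $e^{-2n}$,
$$|P|\le e\sqrt{|S|}\,(20n\tau^2)^r\le\tfrac12\sqrt{|S|}\,T_n^{2r}.$$
The total probability of failure is at most $(n+1)2^ne^{-2n}\le2^{-n}$. ∎

*Proof of Theorem 2.* We work on the event of Lemma 2. For $i\in L$, the numbers $\hat\theta_i$ and $\theta_i$ have the same sign, and
$$\tau<|\hat\theta_i|\le|\theta_i|\le|\hat\theta_i|+2\tau\le3|\hat\theta_i|.\tag{3}$$
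Since $\theta_S\in\mathcal C$, (2) gives $\hat\theta_S\prec\theta_S$. The relation $\prec$ is preserved by concatenation, which proves item 1.

On $L$, (3) gives $|\hat\theta_i-\theta_i|\le\min(|\theta_i|,2\tau)$. On $S$, one has $|\theta_i|\le3\tau$ and $\|\hat\theta_S-\theta_S\|_p\le2\|\theta_S\|_p$. This proves item 2.

For item 3, let $k'=(k-|L|)_+$ and let $v\in\mathcal C$ attain $\Phi_{k'}$. We claim that $\theta'=(\theta_L,v)$ is a $T_n$-twin of $\theta$. The two vectors differ only on $S$, where their entries are at most $3\tau\le T_n$ in modulus. For $r\le n$, the moment condition holds because $v$ and $\theta_S$ both lie in $\mathcal C$. For $r>n$, the moments differ by at most $|S|(3\tau)^{2r}\le\sqrt{|S|}\,T_n^{2r}$. The claim follows.

By (3), the entries of $3\hat\theta_L$ dominate those of $\theta_L$ in modulus, and exceed all those of $v$. Hence
$$\Psi_k(\theta,T_n)\le\|(3\hat\theta_L,v)\|_{(k)}=3\|\hat\theta_L\|_{(k-k')}+\|\hat\theta_S\|_{(k')}\le3\|\hat\theta\|_{(k)}.$$
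If $\|\theta\|_\infty\le\tau$, then $L$ is empty and the factor 3 does not appear. ∎

**Corollary 1.** *Let $\tilde f$ be $\delta$-honest at noise level $32n^2\sigma$, and apply it to the shuffled signal observed at that level. Put $\delta'=\delta+5n^{-3/2}+2^{-n}$. For every signal, every block and every $k$,*
$$\mathbb P\big(\|\tilde\theta\|_{(k)}\le3\|\hat\theta\|_{(k)}\big)\ge1-\delta',\qquad\mathbb P\big(\tilde\theta\prec6\hat\theta\big)\ge1-(n+1)\delta'.$$

*Proof.* The first bound combines Theorems 1 and 2. For the second, apply the first to all powers of 2, and use $\|v\|_{(k)}\le2\|v\|_{(k')}$ for $k'\le k\le2k'$. ∎

The change of noise level amounts to a change of resolution by $O(\log n)$.

## 5 Exponents beyond the cut-off scale

Let $\alpha=\alpha_f(x)\in(0,\infty)$, and consider the blocks above $x$ of scale $j\sim tn$, with $t>1/(2\alpha+1)$. Assume that the local scaling function
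$$\zeta(2r)=2r\lim_{n\to\infty}\alpha_{2r}(\theta)$$
exists and is finite for every integer $r\ge1$. Set $\zeta(0)=0$ and
$$\gamma_r=\min\Big\{\zeta(2r),\ \frac12+r\Big(\frac1t-1\Big)\Big\}.\tag{4}$$
Call $r\ge1$ *visible* if the first term in (4) is strictly smaller than the second. Call $t$ *critical* if the two terms are equal for some $r$.

By (1), $\zeta(2r+2)-\zeta(2r)\ge2\alpha>1/t-1$. The visible orders therefore form a finite, possibly empty, set $\{1,\dots,R\}$. Define
$$\eta_r=\frac{\gamma_r-\gamma_{r-1}}2,\qquad c_r=\gamma_r-\eta_r-(2r-1)\eta_{r+1},\qquad\alpha_p^*=\min_{1\le r\le R}\Big(\eta_r+\frac{c_r}p\Big),$$
with $\alpha^*_p=+\infty$ if $R=0$.

**Theorem 3.** *Under these assumptions, let $1\le p\le\infty$.*

1. *A.s., $\limsup_n\alpha_p(\hat\theta)\le\alpha_p^*$.*
2. *Assume that $t$ is not critical and that $\zeta$ is strictly concave on $\{0,2,\dots,2R\}$. Every honest sequence of denoisers, applied to the shuffled signal, satisfies $\mathbb P(\alpha_p(\tilde\theta)\ge\beta)\to1$ for all $\beta<\alpha_p^*$. In particular, $\alpha_p(\hat\theta)\to\alpha_p^*$ in probability.*
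3. *Strict concavity may be dropped in item 2 if the coefficients of $f$ are first multiplied by suitable independent, identically distributed factors, with values in a compact subset of $(0,1]$.*

The numbers $\alpha_p^*$ are the exponents of a line spectrum with one line for each visible order. Line $r$ consists of a proportion $2^{-jc_r}$ of the coefficients, of size $2^{-j(\eta_r+1/2)}$. When $R\ge1$, the best Hölder exponent is the slope of $\zeta$ at the last visible order:
$$\alpha^*_\infty=\frac{\zeta(2R)-\zeta(2R-2)}2 .$$
The factors in item 3 do not change $\zeta$, so no better formula can hold for all signals with a given scaling function.

The proof rests on two non-asymptotic estimates of $\Psi_k$. Lemma 3 shows that a visible moment cannot be carried by very small coefficients, because of the preceding moment, nor by very few, because of the following one. Lemma 4 builds twins for which these are the only obstructions.

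Given $\theta\in\mathbb R^m$ and $T>0$, write $M_r=M_r(\theta)$ and
$$\bar M_r=\max(M_r,\sqrt m\,T^{2r}),\qquad a_r=\Big(\frac{\bar M_r}{\bar M_{r-1}}\Big)^{1/2},\qquad k_r=\frac{\bar M_r}{a_r\,a_{r+1}^{2r-1}} .$$
The sequence $(\bar M_r)$ is log-convex, so $(a_r)$ is non-decreasing. Since $\bar M_r=m\,a_1^2\cdots a_r^2$, one has $k_r\le m$. If $\|\theta\|_\infty\le T$, then $M_r/T^{2r}$ is non-increasing, whence $a_r\le T$ and $k_r\ge\sqrt m$.

**Lemma 3.** *If $r\ge1$ and $M_r\ge2\sqrt m\,T^{2r}$, then $\Psi_k(\theta,T)\ge2^{-3r-1}a_r\min(k,k_r)$ for all $k$.*

*Proof.* A twin $\theta'$ satisfies $M_r(\theta')\ge M_r/2$ and $M_{r\pm1}(\theta')\le2\bar M_{r\pm1}$. We may assume that $\|\theta'\|_{(k)}<ka_r/3$.

The entries other than the $k$ largest are then smaller than $a_r/3$ in modulus. They contribute at most $2\bar M_{r-1}a_r^2/9\le M_r/4$ to $M_r(\theta')$. So the $k$ largest contribute at least $M_r/4$. Hölder's inequality, applied to these entries, gives
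$$M_r/4\le\|\theta'\|_{(k)}^{2/(2r+1)}\,(2\bar M_{r+1})^{(2r-1)/(2r+1)}.$$
Since $a_rk_r=M_r^{r+1/2}\bar M_{r+1}^{1/2-r}$, this reads $\|\theta'\|_{(k)}\ge2^{-3r-1/2}a_rk_r$. ∎

**Lemma 4.** *Let $\|\theta\|_\infty\le T$ and $R\ge0$. Assume that $M_{R+1}\le\sqrt m\,T^{2R+2}$, and that $M_r\ge\sqrt m\,T^{2r}$ and $a_{r+1}\ge16a_r$ for $1\le r\le R$. Then, for all $k$,*
$$\Psi_k(\theta,T)\le\sum_{r=1}^R16^ra_r\min(k,k_r).$$
*In particular, $0$ is a twin when $R=0$.*

*Proof.* For $1\le i\le R$, set $w_i=4a_i$ if $k\le k_i$, and $w_i=a_{i+1}/4$ otherwise. In both cases $4a_i\le w_i\le a_{i+1}/4$. For $r\ge0$, let
$$A_{ri}=\bar M_i\,w_i^{2(r-i)}/\bar M_r .$$
This equals $\prod_{i<q\le r}(w_i/a_q)^2$ if $r\ge i$, and $\prod_{r<q\le i}(a_q/w_i)^2$ if $r<i$. Thus $A_{ii}=1$ and $A_{ri}\le16^{-|r-i|}$.

The map $u\mapsto(1-\sum_{i\ne r}A_{ri}u_i)_{1\le r\le R}$ is therefore a contraction of $[0,1]^R$ for the maximum norm. Let $u$ be its fixed point, and put $N_i=u_i\bar M_iw_i^{-2i}$. Then
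$$\sum_iN_iw_i^{2r}=\bar M_r\sum_iA_{ri}u_i .$$
The right-hand side equals $M_r$ for $1\le r\le R$. It is at most $m$ for $r=0$, and at most $\sqrt m\,T^{2r}$ for $r>R$.

Let $\theta'$ have $\lfloor N_i\rfloor$ entries equal to $w_i$ for each $i$, and zeros elsewhere. Since $w_R\le T/4$ and $w_i\le w_{i+1}/16$, rounding changes the moment of order $2r$ by at most $\sum_iw_i^{2r}\le T^{2r}$. For $r>R$, both $M_r(\theta')$ and $M_r$ lie in $[0,\sqrt m\,T^{2r}]$. Hence $\theta'$ is a twin.

The entries equal to $w_i$ contribute to $\|\theta'\|_{(k)}$ at most $4a_ik$ if $k\le k_i$, and at most $N_iw_i\le4^{2i-1}a_ik_i$ otherwise. ∎

*Proof of Theorem 3.* Let $T$ be $T_n$ or $\sigma/n$. By (1), $\|\theta\|_\infty\le T$ for large $n$. Since $m=2^{j+o(n)}$, for each fixed $r$,
$$\bar M_r=m\,2^{-j(\gamma_r+r)+o(n)},\qquad a_r=2^{-j(\eta_r+1/2)+o(n)},\qquad k_r=m\,2^{-jc_r+o(n)}.\tag{5}$$
Moreover, $M_r/(\sqrt m\,T^{2r})\to\infty$ for $r\le R$.

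*Item 1.* Let $r\le R$ and $k=\lfloor k_r\rfloor$. By Hölder's inequality, Theorem 2 and Lemma 3, a.s. for large $n$,
$$\|\hat\theta\|_p\ge k^{1/p-1}\|\hat\theta\|_{(k)}\ge2^{-3r-3}a_rk^{1/p}.$$
The claim follows from (5).

*Item 2.* Take $T=\sigma/n$. As $t$ is not critical, $M_{R+1}\le\sqrt m\,T^{2R+2}$ for large $n$. Strict concavity gives $\eta_1>\dots>\eta_R$. If $R\ge1$, the Cauchy–Schwarz inequality gives
$$\gamma_{R+1}<\zeta(2R+2)\le2\zeta(2R)-\zeta(2R-2),$$
so that $\eta_R>\eta_{R+1}$. By (5), Lemma 4 applies for large $n$.

Fix $\varepsilon>0$ and let $K=\lceil2^{\varepsilon n}\rceil$. There are at most $1+1/\varepsilon$ powers of $K$ in $[1,m]$. Applying Theorem 1 to each of them shows that, with probability tending to one, $\|\tilde\theta\|_{(k)}\le K\Psi_k(\theta,T)$ for all $k$. The $k$-th largest entry of $\tilde\theta$ is then at most $K\sum_r16^ra_r\min(1,k_r/k)$ in modulus. Therefore
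$$\|\tilde\theta\|_p\le K\sum_{r=1}^R16^ra_r\big(k_r(1+\ln m)\big)^{1/p}.$$
Use (5) and let $\varepsilon\to0$. The last assertion holds because $\hat f_n$ is honest and commutes in law with shuffles.

*Item 3.* Strict concavity was only used to get $a_{r+1}\ge16a_r$ for $r<R$. If $\ln\xi$ is Gaussian with variance 2, then
$$\mathbb E\xi^{2r-2}\,\mathbb E\xi^{2r+2}/(\mathbb E\xi^{2r})^2=e^8 .$$
Truncating and rescaling $\xi$, we obtain a variable with values in a compact subset of $(0,1]$ for which these ratios exceed $300$ for all $r<R$.

Multiply the coefficients by independent copies of this variable. For $r\le R$, the new value of $M_r$ has mean $M_r\,\mathbb E\xi^{2r}$ and variance at most $mT^{4r}=o(M_r^2)$. Since $M_{r-1}M_{r+1}\ge M_r^2$, the required inequalities hold with probability tending to one. The estimates (5) are unchanged, and we apply the proof of item 2 conditionally on the factors. ∎

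## 6 The cut-off scales of a monofractal signal

Say that $f$ is *monofractal at $x$* if $\alpha=\alpha_f(x)\in(0,\infty)$ and $\alpha_2(\theta)\to\alpha$ along the blocks above $x$, for every sequence $j\sim tn$. By (1) and the inequality $\|\theta\|_2^2\le\|\theta\|_1\|\theta\|_\infty$, one then has $\alpha_p(\theta)\to\alpha$ for all $p\ge1$. Thus $\zeta(2r)=2r\alpha$, and order $r$ is visible exactly when $t$ is smaller than
$$t_r=\frac1{2\alpha+1-1/(2r)} .$$
The numbers $t_r$ decrease to the classical value $1/(2\alpha+1)$.

**Corollary 2.** *Let $f$ be monofractal at $x$, and consider the blocks above $x$ of scale $j\sim tn$.*

1. *If $t<t_2$, then $\alpha_p(\hat\theta)\to\alpha$ a.s. for all $1\le p\le\infty$.*
2. *If $t_2<t<t_1$, then $\alpha_p(\hat\theta)\to\alpha+(2\alpha+\frac34-\frac1t)/p$ in probability. This value is optimal in the sense of Theorem 3, item 2.*
3. *If $\limsup h(n)/n<t_1$, then $\alpha_{\hat f_n}(x;h(n),n)\to\alpha$ a.s.*
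4. *If $\liminf h(n)/n>t_1$, then every honest sequence of denoisers, applied to the shuffled signal, satisfies $\alpha_{\tilde f_n}(x;h(n),n)=+\infty$ with probability tending to one. This item does not require monofractality.*

In particular, for $\alpha<1/4$ the local Hölder exponent is restored down to the finest observed scale. For $\alpha<1/8$, so are all the exponents $\alpha_p$.

*Proof.* By Theorem 2 and (1), the lower limits of the exponents in items 1 and 3 are a.s. at least $\alpha$.

In item 1, $\bar M_r=M_r$ for $r\le2$ and large $n$. So $a_1=2^{-j(\alpha+1/2)+o(n)}$ and $k_1=m2^{-o(n)}$. Theorem 2 and Lemma 3, with $r=1$ and $k=m$, give $\limsup\alpha_1(\hat\theta)\le\alpha$. This suffices because $\alpha_p\le\alpha_1$.

Item 2 is Theorem 3 with $R=1$, $\eta_1=\alpha$ and $\eta_2=1/t-3/4-\alpha$.

For item 3, choose scales $j\ge h(n)$ with $j\sim tn$ and $t<t_1$. For large $n$, every $T_n$-twin has $M_1(\theta')\ge M_1/2$. Hence $\Psi_1\ge(M_1/(2m))^{1/2}=2^{-j(\alpha+1/2)+o(n)}$, and Theorem 2 concludes.

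For item 4, choose $s<\alpha$ with $\liminf h(n)/n>1/(2s+1/2)$. By (1), for large $n$, all blocks above $x$ with $j\ge h(n)$ satisfy
$$\sqrt m\,\|\theta\|_\infty^2\le C2^{-j(2s+1/2)}\le(\sigma/n)^2 .$$
So $0$ is a $(\sigma/n)$-twin of each of them. Apply Theorem 1 to these blocks, of which there are at most $n$. ∎

The barrier $t_1$ is not an effect of our blockwise definition of honesty. It already holds under the smoothness property of [3] for a single global Hölder norm. Write $[g]_s=\sup_{j,k}2^{j(s+1/2)}|\langle g,\psi_{jk}\rangle|$.

**Proposition 1.** *Let $0<\alpha<s$ and $[f]_\alpha<\infty$. Let $(\tilde f_n)$ satisfy $\inf_g\mathbb P_g([\tilde f_n]_s\le C[g]_s)\to1$ for some $C$, and apply it to the shuffled signal. If $\liminf h(n)/n>t_1$, there is $\beta>\alpha$ such that, with probability tending to one, $\alpha_{\tilde f_n}(x;h(n),n)\ge\beta$ for all $x$.*

*Proof.* Choose $t_1<t<t'<\liminf h(n)/n$, and let $g$ be $f$ with the scales $j>tn$ removed. For some $c>0$ and large $n$, each removed block satisfies $\sqrt m\,\|\theta\|_\infty^2\le(2^{-cn}\sigma)^2$. So $0$ is a $2^{-cn}\sigma$-twin of it. There are $2^{o(n)}$ blocks, so by Lemma 1 the laws of the data for the shuffled $f$ and the shuffled $g$ are at distance $o(1)$.

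Every shuffle of $g$ has norm at most $2^{tn(s-\alpha)}[f]_\alpha$. Thus, with probability tending to one, for all $j\ge t'n$ and all $k$,
$$|\tilde\theta_{jk}|\le C[f]_\alpha\,2^{-j(1/2+s-(s-\alpha)t/t')}.$$
Finally, $s-(s-\alpha)t/t'>\alpha$. ∎

Corollary 2 applies to a class of the localisable processes considered in [1].

**Proposition 2.** *Let $X$ be a continuous process, independent of the noise, and let $H>0$ be a continuous function. Assume that, for each $u\in(0,1)$:*

- *$\rho^{-H(u)}(X(u+\rho\,\cdot)-X(u))$ converges in law to a process $X'_u$ as $\rho\downarrow0$, for the locally uniform topology;*
- *for each $\varphi\in[0,1]$, $\int X'_u(v-\varphi)\psi(v)\,dv\ne0$ a.s.;*
- *$\alpha_X(u)=H(u)$ a.s.*

*Then, for almost every $x$, Corollary 2 holds with $\alpha=H(x)$ and with convergence in probability.*

These assumptions are met by multifractional Brownian motion with a smooth Hurst function [18].

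*Proof.* Fix a rational $\varepsilon>0$, and let
$$\pi_j(u)=\mathbb P\big(|\theta_{j,\lfloor2^ju\rfloor}|<2^{-j(H(u)+1/2+\varepsilon)}\big).$$
Along any subsequence where the fractional part of $2^ju$ tends to some $\varphi$, the variable $2^{j(H(u)+1/2)}\theta_{j,\lfloor2^ju\rfloor}$ converges in law to $\int X'_u(v-\varphi)\psi(v)\,dv$. Hence $\pi_j(u)\to0$ for every $u$.

Let $x$ be a Lebesgue point of all the functions $\sup_{j\ge j_0}\pi_j$, for all $j_0$ and all rational $\varepsilon$. For $j\sim tn$, the mean of $\pi_j$ over the window containing $x$ tends to 0. By Markov's inequality, with probability tending to one, half of the coefficients of the block exceed $2^{-j(H(x)+1/2+2\varepsilon)}$ in modulus. Together with (1), this gives $\alpha_2(\theta)\to H(x)$ in probability.

Each item of Corollary 2 uses monofractality along at most one sequence of scales. We conclude by passing to a.s. convergent subsequences and conditioning on $X$. ∎

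## 7 Exact constants and a sequence of cut-off scales

For $t<t_2$, exponents do not distinguish the output from a monofractal signal. The scales $t_3n,t_4n,\dots$ appear in the constants.

For a probability law $\nu$ on $[0,\infty)$ and $0<u\le1$, set
$$G_u(\nu)=\min_{c\ge0}\Big\{uc+\int(w-c)_+\,d\nu(w)\Big\}.$$
If $\nu$ is the empirical law of the $|v_i|$, then $\|v\|_{(k)}=mG_{k/m}(\nu)$. Also, $G_1(\nu)$ is the mean of $\nu$.

Let $\mu$ be a law on $[0,\infty)$ with infinite support and all moments finite. Let $\Lambda_R(u)$ be the infimum of $G_u(\nu)$ over the finitely supported laws $\nu$ having the same moments of orders $2,4,\dots,2R$ as $\mu$.

**Theorem 4.** *Consider blocks of scale $j\sim tn$, with $t_{R+1}<t<t_R$ and $R\ge1$. Assume that, for some $a=2^{-j(\alpha+1/2)+o(n)}$, one has $\|\theta\|_\infty\le a2^{o(n)}$, and that the even moments of the empirical law $\mu_n$ of the $|\theta_i|/a$ converge to those of $\mu$. Then, for $0<u\le1$,*
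$$\frac{\|\hat\theta\|_{(\lceil um\rceil)}}{ma}\longrightarrow\Lambda_R(u)\quad\text{in probability.}$$
*For any honest sequence of denoisers applied to the shuffled signal, and any $\varepsilon>0$, the same ratio exceeds $\Lambda_R(u)+\varepsilon$ with probability tending to zero.*

We shall need to correct small errors in moments. Write $\mathbf m(\nu)\in\mathbb R^R$ for the vector of the moments of $\nu$ of orders $2,\dots,2R$.

**Lemma 5.** *There is a finite set $F\subset[0,\infty)$ with the following property. If $\mathbf m(\nu_n)\to\mathbf m(\mu)$ and $\mathbf m_n\to\mathbf m(\mu)$, then there are $\varepsilon_n\to0$ and laws $\rho_n$ on $F$ such that $\nu'_n=(1-\varepsilon_n)\nu_n+\varepsilon_n\rho_n$ satisfies $\mathbf m(\nu_n')=\mathbf m_n$ for large $n$. Moreover, $G_u(\nu'_n)-G_u(\nu_n)\to0$.*

*Proof.* The point $\mathbf m(\mu)$ is interior to the convex hull of the curve $(w^2,\dots,w^{2R})$, $w\ge0$. Otherwise a supporting hyperplane would give a non-zero polynomial, non-negative on $[0,\infty)$, with $\mu$-integral zero. This is impossible since $\mu$ has infinite support. Hence the moment vectors of the laws on some finite set $F$ cover a neighbourhood of $\mathbf m(\mu)$.

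Let $\Delta_n=\mathbf m_n-\mathbf m(\nu_n)$ and $\varepsilon_n=|\Delta_n|^{1/2}+1/n$. For large $n$, choose $\rho_n$ with $\mathbf m(\rho_n)=\mathbf m(\nu_n)+\Delta_n/\varepsilon_n$. The change in $G_u$ is at most $\varepsilon_n$ times the larger of the means of $\nu_n$ and $\rho_n$, and these are bounded. ∎

*Proof of Theorem 4.* Let $T$ be $T_n$ or $\sigma/n$, and let $k=\lceil um\rceil$. One has
$$\log\big(m^{-1/2}(T/a)^{2r}\big)=rj\,(1/t_r-1/t)+o(n).\tag{6}$$
So $m^{-1/2}(T/a)^{2r}$ tends to 0 for $r\le R$, and grows exponentially for $r=R+1$. In particular $T/a$ grows exponentially, and $\|\theta\|_\infty\le\min(\tau,T)$ for large $n$. By Theorems 1 and 2, it suffices to prove that $\Psi_k(\theta,T)/(ma)\to\Lambda_R(u)$ for both values of $T$.

Let $\nu_n$ be the empirical law of the $|\theta'_i|/a$, where $\theta'$ is a minimizing twin. By (6), $\mathbf m(\nu_n)\to\mathbf m(\mu)$. Lemma 5, with $\mathbf m_n=\mathbf m(\mu)$, gives
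$$\Psi_k(\theta,T)/(ma)\ge G_u(\nu_n)\ge\Lambda_R(u)-o(1).$$

Conversely, let $\nu$ be finitely supported with $\mathbf m(\nu)=\mathbf m(\mu)$. Lemma 5 gives laws $\nu_n'\to\nu$ on a fixed finite set, with $\mathbf m(\nu'_n)=\mathbf m(\mu_n)$. Let $\theta'$ have $\lfloor m\nu_n'(\{w\})\rfloor$ entries equal to $aw$ for each $w$ in this set, and zeros elsewhere.

For $r\le R$, one has $M_r(\theta')-M_r(\theta)=O(a^{2r})$. All entries of $\theta$ and $\theta'$ are bounded by some $a'=a2^{o(n)}$. By (6), for large $n$, $a'\le T$ and $m\,a'^{\,2r}\le\sqrt m\,T^{2r}$ for $r=R+1$, hence for all $r>R$. So $\theta'$ is a twin, and $\|\theta'\|_{(k)}/(ma)\to G_u(\nu)$. Take the infimum over $\nu$. ∎

For the mean modulus of the coefficients, a classical argument of Markov [19] gives the constant explicitly.

**Proposition 3.** *For $q\ge1$, $\Lambda_{2q}(1)$ is the value at the function $|w|$ of the $(2q+1)$-point Gauss quadrature of the symmetrization of $\mu$. It is strictly smaller than the mean of $\mu$.*

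*Proof.* The nodes are $0,\pm w_1,\dots,\pm w_q$. The quadrature has positive weights and is exact up to degree $4q+1$, so its image under $|w|$ is an admissible law.

Let $Q$, of degree at most $2q$, interpolate $\sqrt v$ at $0$, and with its first derivative at $w_1^2,\dots,w_q^2$. The derivative of order $2q+1$ of $\sqrt v$ is positive on $(0,\infty)$. By the remainder formula, $Q(w^2)\le|w|$, with equality only at the nodes.

Every admissible law therefore has mean at least $\int Q(w^2)\,d\mu$. Equality holds for the quadrature. For $\mu$ itself the inequality is strict, since its support is infinite. ∎

**Example.** Let $f$ be a fractional Brownian motion of index $\alpha$, and fix $x\in(0,1)$. For large $n$, the coefficients of the block above $x$ of scale $j\sim tn$ form a stationary Gaussian sequence. Their variance is $a^2=c2^{-j(2\alpha+1)}$, and their correlations decay polynomially and do not depend on $j$. By Chebyshev's inequality, the Borel–Cantelli lemma and (1), the assumptions of Theorem 4 hold a.s., with $\mu$ the law of the modulus of a standard Gaussian variable.

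The mean modulus of the coefficients is asymptotic to $a\sqrt{2/\pi}$. Here $\Lambda_1(1)=0$, as one sees by putting a mass $K^{-2}$ at a large $K$ and the rest at 0. Proposition 3 gives $\Lambda_2(1)=1/\sqrt3$. So the largest fraction of the mean modulus that can be honestly restored is $0$ for $t_2<t<t_1$, and exactly $\sqrt{\pi/6}\approx0.72$ for $t_3<t<t_2$.

By the method of moments, the quadrature laws converge to the Gaussian law, and their second moments are bounded. Hence $\Lambda_R(1)$ increases to $\sqrt{2/\pi}$, without ever reaching it. Infinitely many of the scales $t_Rn$ are therefore transitions, and the classical cut-off scale is their limit.

## Appendix: proof of Lemma 1

We compare each shuffled law with a product law, and then compare the two product laws. Sharper forms of the first comparison are given in [20]; an elementary one suffices here.

Scale so that $\sigma'=1$. We may discard the entries outside $J$. Indeed, the full observation is obtained from the shuffled observation of the entries in $J$ by appending noisy copies of the others and shuffling again, and this operation is the same for $\theta$ and $\theta'$. So assume that $|J|=m\ge1$.

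With respect to the standard Gaussian law, a noisy observation of $\theta_i$ with a random sign has density
$$p_i(y)=e^{-\theta_i^2/2}\cosh(\theta_iy)=\sum_{r\ge0}\frac{\theta_i^{2r}}{(2r)!}H_{2r}(y)\ \ge\ \frac12 .$$
Let $\bar p$ be the mean of the $p_i$, and define $\bar p'$ in the same way from $\theta'$. Write $\|\cdot\|$ for the Gaussian $L^2$ norm and $D$ for the Kullback–Leibler divergence. Since $\bar p\ge1/2$, bounding $D$ by the $\chi^2$ divergence gives, for any density $q$,
$$D(q\,|\,\bar p)\le2\|q-\bar p\|^2.\tag{7}$$

*The two product laws.* Since $\|H_d\|^2=d!$, the twin condition gives
$$\|\bar p'-\bar p\|^2=\sum_{r\ge1}\frac{(M_r(\theta')-M_r(\theta))^2}{m^2\,(2r)!}\le\frac{\varepsilon^4}m .$$
By (7), $D(\bar p'^{\otimes m}\,|\,\bar p^{\otimes m})\le2\varepsilon^4$.

*A shuffled law and its product law.* Let $P$ be the law of the shuffled observation $(Y_1,\dots,Y_m)$ of $\theta$, and let $\pi$ be the random permutation. Given $\pi(1),\dots,\pi(i-1)$, the variable $Y_i$ is independent of $Y_1,\dots,Y_{i-1}$. Its density $q_i$ is the mean of the $m-i+1$ densities not yet used. The chain rule, the convexity of $D$ and (7) give
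$$D(P\,|\,\bar p^{\otimes m})\le\sum_i\mathbb E\,D(q_i\,|\,\bar p)\le2\sum_i\mathbb E\|q_i-\bar p\|^2 .$$
The unused densities form a sample without replacement, so
$$\mathbb E\|q_i-\bar p\|^2\le\frac{m^{-1}\sum_l\|p_l-\bar p\|^2}{m-i+1}\le\frac{\max_l\|p_l-1\|^2}{m-i+1}\le\frac{\varepsilon^4}{m-i+1}.$$
Thus $D(P\,|\,\bar p^{\otimes m})\le2\varepsilon^4(1+\ln m)$. The same bound holds for $\theta'$.

By Pinsker's inequality and the triangle inequality, the total variation distance is at most $\varepsilon^2+2\varepsilon^2\sqrt{1+\ln m}$. ∎
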